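# How Easy Is Bilevel Optimization? Optimal First-Order Rates for the KKT Residual

Claude

*Autonomous unpublished manuscript*

## Abstract

BOME (Ye et al., 2022) is a fully first-order method for bilevel problems whose inner objective satisfies the Polyak–Łojasiewicz (PL) inequality. Its KKT residual $\mathcal K$ was shown to decay as $K^{-1/4}$ in $K$ iterations, or as $K^{-1/3}$ after a warm start. Penalty methods have since reached $K^{-2/3}$. We determine the best possible rate. If the inner Hessian is $\nu$-Hölder, the deterministic first-order complexity of reaching $\mathcal K\le\epsilon^2$ is, up to logarithmic factors,
$$\epsilon^{-\beta(\nu)},\qquad \beta(\nu)=\frac{6+3\nu-\nu^2}{2(1+\nu)},\qquad 0\le\nu\le1 .$$
The case $\nu=0$ makes no assumption on the Hessian. There we show that BOME itself attains the optimal rate $K^{-2/3}$ once its barrier coefficient is retuned. For every $\nu>0$ we give a strictly faster method and a matching lower bound. Neither method needs a unique inner minimizer or a PL condition on a penalized objective.

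## 1 Introduction

This paper studies the bilevel optimization (BO) problem
$$\min_{v,\theta} f(v,\theta)\qquad\text{s.t.}\qquad\theta\in S(v):=\arg\min_{\theta'}g(v,\theta'),\tag{1}$$
in which both the outer objective $f$ and the inner objective $g$ may be non-convex. Such problems arise in hyperparameter tuning and meta-learning, often at a scale where only gradients are affordable.

Ye et al. [1] proposed BOME, which uses only gradients, and measured its progress by a KKT residual $\mathcal K$. Under a PL condition on $g(v,\cdot)$, their main theorem gives $\mathcal K\le\epsilon^2$ after $\tilde O(\epsilon^{-8})$ gradient evaluations, or $\tilde O(\epsilon^{-6})$ from a warm start. The penalty method of Shen, Xiao and Chen [2] needs $\tilde O(\epsilon^{-3})$. The known $\tilde O(\epsilon^{-2})$ results assume Lipschitz Hessians, together with more structure or a second-order oracle [3, 4, 5]. This leaves two questions. Is $\epsilon^{-3}$ the true cost when only gradients are Lipschitz? How much more regularity does it take to do better?

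We answer both. **1)** We prove that BOME, with its update unchanged, needs only $\tilde O(\epsilon^{-3})$ gradients, and that its logarithmic inner loop is necessary (Theorem 1 and Proposition 1). **2)** For a $\nu$-Hölder inner Hessian, we give a fully first-order method with complexity $\tilde O(\epsilon^{-\beta(\nu)})$ (Theorem 2). The exponent decreases strictly from $\beta(0)=3$, through $\beta(1/2)=29/12$, to $\beta(1)=2$. **3)** We prove that every deterministic first-order method needs $\Omega(\epsilon^{-\beta(\nu)})$ queries, for every $\nu\in[0,1]$, even when $g$ is strongly convex in $\theta$ (Theorem 3).

## 2 Background

**Value-function formulation.** Write $x=(v,\theta)$ and
$$g^*(v)=\min_\theta g(v,\theta),\qquad q(x)=g(x)-g^*(v)\ge0 .$$
Problem (1) is the minimization of $f$ subject to $q\le0$. Let $\theta^{(T)}$ be the result of $T$ gradient steps of size $\alpha$ on $g(v,\cdot)$, started at $\theta$. Following [1], we estimate $\nabla q(x)$ by
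$$h(x)=\nabla g(x)-\big(\nabla_vg(v,\theta^{(T)}),\,0\big).\tag{2}$$
Here $\nabla_v$ is the partial gradient, so nothing is differentiated through $\theta^{(T)}$.

**Penalty methods.** These minimize $F=f+q/\epsilon$. The gradient of $F$ is $O(1/\epsilon)$-Lipschitz, so gradient descent reaches $\|\nabla F\|\le\epsilon$ in $O(\epsilon^{-3})$ steps from a nearly feasible point [2].

## 3 Method

**Dynamic barrier with a small coefficient.** With $h_k=h(x_k)$, the BOME iteration [1] is
$$x_{k+1}=x_k-\xi\delta_k,\qquad\delta_k=\nabla f(x_k)+\lambda_kh_k,\qquad\lambda_k=\max\Big\{\eta-\frac{\langle\nabla f(x_k),h_k\rangle}{\|h_k\|^2},\,0\Big\},\tag{3}$$
and $\lambda_k=0$ if $h_k=0$. The coefficient $\eta$ is a constant in [1]. We take it as small as the step size $\xi$.

**Filtered trust-region steps.** Near the feasible set, the eigenvalues of $\nabla^2q/\epsilon$ form two clusters. One is of order $1/\epsilon$ and is well conditioned. The other is only $O(\epsilon^{\nu-1})$ when $\nabla^2g$ is $\nu$-Hölder. A polynomial can suppress the first cluster at logarithmic cost while applying Chebyshev acceleration to the second. Algorithm 1 uses such a polynomial $R$ to obtain either a regularized Newton step or a direction of negative curvature. It forms all matrix–vector products from differences of gradients.

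> **Algorithm 1: Filtered trust-region method**
>
> **Input:** $x_0$, accuracy $\epsilon$, radius $r\asymp\epsilon^{2/(1+\nu)}$, $\gamma=\epsilon/r$, $\alpha=1/L$, $T\asymp\log(1/\epsilon)$, and a polynomial $R$ with $R(-3\gamma)=1$. Appendix B specifies these choices. Put $\bar R(a)=(R(a)-1)/(a+3\gamma)$, which is a polynomial.
>
> Set $x=(v_0,\theta_0^{(T)})$ and repeat:
>
> 1. Compute $b=\nabla f(x)+h(x)/\epsilon$. If $\|b\|>1$, set $x\leftarrow x-rb/\|b\|$ and begin the next iteration.
> 2. Let $\tilde A\approx\nabla^2q(x)/\epsilon$ be the finite-difference operator of Appendix B. Compute $s=\bar R(\tilde A)b$ and $u=b+(\tilde A+3\gamma I)s$.
> 3. If $\|u\|\le\epsilon$ and $\|s\|\le r$, return $x+s$.
> 4. Among those of $\pm rs/\|s\|$ and $\pm ru/\|u\|$ that are defined, choose $d$ minimizing $\mathcal M(d)=\langle b,d\rangle+\frac12\langle d,\tilde Ad\rangle$. Set $x\leftarrow x+d$.

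## 4 Analysis

Section 4.1 fixes the residual and the oracle model. Sections 4.2 and 4.3 give the upper bounds, and Section 4.4 gives the lower bound.

### 4.1 KKT residual

We keep the measure of [1]:
$$\mathcal K(x)=\min_{\lambda\ge0}\|\nabla f(x)+\lambda\nabla q(x)\|^2+q(x).$$
A *query* at $x$ returns $f(x),g(x),\nabla f(x),\nabla g(x)$. We count queries, assume exact arithmetic, and treat the output of an algorithm as its last query.

### 4.2 Convergence with Lipschitz gradients

**Assumption 1 (PL inequality).** Every $S(v)$ is nonempty, and $\|\nabla_\theta g(x)\|^2\ge\kappa q(x)$ for all $x$, where $\kappa>0$.

**Assumption 2 (Smoothness).** The gradients $\nabla f$ and $\nabla g$ are $L$-Lipschitz. Decreasing $\kappa$ if necessary, we take $\kappa\le L$.

**Assumption 3 (Outer gradient and initial gaps).** We have $\|\nabla f\|\le M$ everywhere, $f(x_0)-\inf f\le M$, and $q(x_0)\le M$.

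These conditions are weaker than those of [1], which also asks for a unique inner minimizer and for bounded $|f|$, $|g|$ and $\|\nabla g\|$. Some relaxation is needed, because a PL function with a unique minimizer grows quadratically and so cannot be bounded.

Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive. They depend only on $L,\kappa,M$ and, where these appear, $H,\nu$. In particular they are independent of the dimensions. Put
$$\tau=(2L/\kappa)\,e^{-\alpha\kappa T/4}.$$

**Theorem 1.** *Under Assumptions 1–3, run (3) with $\xi,\alpha\le1/L$ and $0<\eta\le1$. Let $\sigma=\xi\eta+\tau^2$. If $\sigma\le c$, then for all $K\ge2$,*
$$\min_{k<K}\mathcal K(x_k)\le C\Big[\Big(1+\frac\sigma{\eta^2}\Big)\Big(\frac1{\xi K}+\sigma\Big)+e^{-\kappa\xi\eta K/4}\Big].$$
*In particular, for large $K$, the choices $\xi=\eta=K^{-1/3}$, $\alpha=1/L$ and $T=\lceil C\log K\rceil$ give $\min_{k<K}\mathcal K(x_k)=O(K^{-2/3})$.*

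**Remark.** For fixed $\eta$ the bound is $O(\xi+1/(\xi K)+\tau^2)$. This removes both square roots from Theorem 1 of [1] and gives the rate $K^{-1/2}$. Letting $\eta$ shrink gives $K^{-2/3}$, that is, $O(\epsilon^{-3}\log(1/\epsilon))$ queries. No warm start is used.

Ye et al. observed that small $T$ works well in experiments, although their theory needs $T$ of order $\log K$. In the worst case the logarithm is needed.

**Proposition 1.** *For every $T\ge1$ and $\alpha\in(0,1/2]$ there is a problem on $\mathbb R\times\mathbb R$, satisfying Assumptions 1–3 with $L=\kappa=M=2$, on which (3) has $\mathcal K(x_k)\ge(1-\alpha)^{2T}/8$ for all $k$, whenever $\xi\eta\le1/2$.*

### 4.3 Convergence with a Hölder inner Hessian

**Assumption 4 (Order $\nu$).** If $\nu\in(0,1]$, then $g$ is twice differentiable and $\|\nabla^2g(x)-\nabla^2g(x')\|\le H\|x-x'\|^\nu$ for all $x,x'$. If $\nu=0$, nothing is assumed.

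**Theorem 2.** *Let Assumptions 1–4 hold with $\nu\in(0,1]$, and let $\epsilon\le c$. Algorithm 1 returns a point with $\mathcal K\le C\epsilon^2$ after*
$$O\big(\epsilon^{-\beta(\nu)}\log^3(1/\epsilon)\big)\ \text{queries},\qquad\beta(\nu)=\frac{3+\nu}{1+\nu}+\frac{\nu(1-\nu)}{2(1+\nu)} .$$

The first term of $\beta$ counts iterations, and the second comes from the degree of $R$. No second derivative of $f$ is assumed to exist.

### 4.4 Optimality

**Theorem 3.** *Fix $\nu\in[0,1]$ and positive $L,M,H,\kappa$ with $\kappa\le L$. For every $\epsilon\le c$ and every deterministic algorithm, there is a problem satisfying Assumptions 1–4 with $x_0=0$ on which the first $c\,\epsilon^{-\beta(\nu)}$ queries all have $\mathcal K>\epsilon^2$. In this problem $g$ is $C^\infty$ and strongly convex in $\theta$, with $\dim\theta=O(\log(1/\epsilon))$ and $\dim v=O(\epsilon^{-\beta(\nu)})$.*

Thus the best worst-case residual after $n$ queries is $n^{-2/\beta(\nu)}$, up to logarithms. Under Assumptions 1–3 alone, BOME is optimal within one logarithmic factor.

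The obstacle in Theorem 3 is that, for such a $g$, the assumptions force $v\mapsto f(v,\theta^*(v))$ to be $O(1)$-Lipschitz, where $\theta^*(v)$ is the inner minimizer. A standard hard chain of length $\epsilon^{-3}$, with slope $\epsilon$ in each coordinate, has gradients as large as $\epsilon^{-1/2}$. We instead record progress along the chain by a smoothed binary search. This splits the hard function into logarithmically many scales, and each scale is carried by one inner variable.

## 5 Related Works

The dynamic barrier is due to Gong, Liu and Liu [6], and its extension to (1) is due to [1]. For problems without an outer variable, Cao et al. [7] analyze it with a vanishing barrier coefficient and an implicit inequality for $\|\delta_k\|$. Theorem 1 uses both ideas, adding the PL contraction and the inner-loop error. Its rate equals that of the penalty method of [2]. What is new at $\nu=0$ is that BOME attains this rate and that the exponent cannot be improved.

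With Lipschitz Hessians, Kwon et al. [8] find a small hypergradient in $\tilde O(\epsilon^{-3})$ gradient evaluations for strongly convex $g$. Chen, Ma and Zhang [3] improve this to $\tilde O(\epsilon^{-2})$. The same order holds when $g+sf$ is uniformly PL for all small $s\ge0$ [4, 9], a condition stronger than Assumption 1. GALET [5] reaches a related KKT condition at that rate using second-order information. We know of no earlier bound for (1) that exploits an exponent $0<\nu<1$. The deterministic lower bound of Ji [10] has order $\epsilon^{-2}$ and concerns the dependence on the condition number.

Algorithm 1 uses the alternative between a Newton step and negative curvature familiar from single-level optimization [11, 12]. Hölder Hessians are treated in that setting by Marumo and Takeda [13]. Polynomials adapted to clustered spectra are classical in the analysis of conjugate gradients [14].

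Our lower bound uses the zero-chain and resisting-oracle framework of Carmon et al. [15, 16], including their device of giving all partial derivatives one sign. Slowing each link of a chain with a quadratic block is the idea behind Zhou's sharp single-level bounds [17], and we use a variant of it. The new ingredients are the binary-search chain and its scale-by-scale embedding in a bilevel problem.

## 6 Conclusion and Future Work

We have identified the optimal exponent for the KKT residual at every order of inner smoothness between Lipschitz gradients and Lipschitz Hessians. We have not optimized the logarithms or the dependence on $L/\kappa$, and the lower bound covers deterministic algorithms only. Algorithm 1 relies on accurate finite differences, so a numerically robust version would be useful. The multimodal setting of [1] is not treated here.

## A Proofs of the Results in Section 4.2

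### A.1 Technical lemma

The following facts are standard [1, 18, 19]. Let $L_q=2L(1+L/\kappa)$.

**Lemma 1.** *Under Assumptions 1 and 2, with $\alpha\le1/L$:*

*(a) $\operatorname{dist}(\theta,S(v))\le2\sqrt{q(x)/\kappa}\le(2/\kappa)\|\nabla_\theta g(x)\|$. Hence for $\theta\in S(v)$ and any $w$, there is $z$ with $\theta+z\in S(v+w)$ and $\|z\|\le(2L/\kappa)\|w\|$.*

*(b) $\nabla g^*(v)=\nabla_vg(v,\theta)$ for every $\theta\in S(v)$. The gradient $\nabla q$ is $L_q$-Lipschitz, and $\kappa q\le\|\nabla q\|^2\le2L_qq$.*

*(c) $q(v,\theta^{(T)})\le e^{-\alpha\kappa T/2}q(x)$ and $\|h(x)-\nabla q(x)\|\le\tau\|\nabla_\theta g(x)\|$.*

### A.2 Proof of Theorem 1

Write $q_k=q(x_k)$, $D=\sum_{k<K}\|\delta_k\|^2$ and $\rho=\kappa\xi\eta/2$. Taking $c$ small, we have $\tau\le1/2$ and $\rho\le1$. The $\theta$-block of $h_k$ is $\nabla_\theta g(x_k)$, so Lemma 1 gives
$$\|h_k-\nabla q(x_k)\|\le\tau\|h_k\|,\qquad\kappa q_k\le\|h_k\|^2\le8L_qq_k .\tag{4}$$
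By (3), $\langle h_k,\delta_k\rangle\ge\eta\|h_k\|^2$, with equality when $\lambda_k>0$.

**The constraint.** Smoothness of $q$, (4) and Young's inequality give
$$\begin{aligned}q_{k+1}&\le q_k-\xi\eta\|h_k\|^2+\xi\tau\|h_k\|\|\delta_k\|+\tfrac12L_q\xi^2\|\delta_k\|^2\\&\le(1-\rho)q_k+\frac{\xi}{2\eta}(\tau^2+L_q\xi\eta)\|\delta_k\|^2 .\end{aligned}$$
Unrolling this recursion yields numbers $u_k\ge0$ with
$$q_k\le(1-\rho)^kq_0+u_k,\qquad\sum_{k<K}u_k\le C\sigma D/\eta^2 .\tag{5}$$
We have $\sum_k(1-\rho)^{k/2}\le2/\rho$. So (4), (5) and Cauchy–Schwarz imply
$$\xi\eta^2\sum_{k<K}\|h_k\|^2\le C(1+\xi\sigma D),\qquad\xi\eta\sum_{k<K}\|h_k\|\le C\big(1+\xi\sqrt{K\sigma D}\big).\tag{6}$$

**The objective.** Since $\nabla f(x_k)=\delta_k-\lambda_kh_k$ and $\xi\le1/L$,
$$f(x_{k+1})\le f(x_k)-\tfrac\xi2\|\delta_k\|^2+\xi\eta\lambda_k\|h_k\|^2 .$$
Also $\lambda_k\|h_k\|^2\le\eta\|h_k\|^2+M\|h_k\|$. Summing over $k$ and using (6),
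$$D\le C\big(1/\xi+\sigma D+\sqrt{K\sigma D}\big).$$
For $\sigma\le c$ the second term is at most $D/4$. The third is at most $D/4+C'K\sigma$. Hence
$$D/K\le C\big(1/(\xi K)+\sigma\big).\tag{7}$$

**The residual.** Because $\lambda_k\|h_k\|\le\|\delta_k\|+M$, (4) gives
$$\|\nabla f(x_k)+\lambda_k\nabla q(x_k)\|\le\|\delta_k\|+\tau(\|\delta_k\|+M).$$
Thus $\mathcal K(x_k)\le C(\|\delta_k\|^2+\sigma)+q_k$. Average over the at least $K/3$ indices with $K/2\le k<K$, and apply (5) and (7). This proves the general bound. The stated parameters give $\sigma\le2K^{-2/3}=2\eta^2$ and $\xi\eta K=K^{1/3}$, which proves the last claim. ∎

### A.3 Proof of Proposition 1

Let $\varrho=(1-\alpha)^T$ and $n=(\varrho-1,1)$. Take
$$g=\tfrac12(\theta-v)^2,\qquad f=\arctan\langle n,x\rangle,\qquad x_0=(0,-1).$$
With $u=\theta-v$ we have $h(x)=un$, and $\nabla f$ is a positive multiple of $n$. So if $u_k<0$, then $\lambda_k>0$ and $\delta_k=\eta u_kn$. It follows that $u_{k+1}=(1-\xi\eta(2-\varrho))u_k$, which lies in $[u_k,0)$.

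Therefore $x_k=x_0+s_kn$ with $u_k=-1+s_k(2-\varrho)\in[-1,0)$, so $0\le s_k\le1$. Then $|\langle n,x_k\rangle|\le1$, and $\nabla f(x_k)=t_kn$ with $t_k\ge1/2$. The unit vector $(1,1)/\sqrt2$ is orthogonal to $\nabla q$, and its inner product with $\nabla f(x_k)$ is at least $\varrho/(2\sqrt2)$. Hence $\mathcal K(x_k)\ge\varrho^2/8$. ∎

### A.4 Proof of Lemma 1

(a) By [18, Theorem 2], an $L$-smooth function $\phi$ that attains its minimum and satisfies $\|\nabla\phi\|^2\ge\kappa(\phi-\min\phi)$ also satisfies $\phi-\min\phi\ge\frac\kappa4\operatorname{dist}(\cdot,\arg\min\phi)^2$. This gives the first claim. The second follows from $\|\nabla_\theta g(v+w,\theta)\|\le L\|w\|$.

(b) Take $z$ as in (a). Since $\nabla_\theta g(v,\theta)=0$,
$$g^*(v+w)=g(v+w,\theta+z)=g^*(v)+\langle\nabla_vg(v,\theta),w\rangle+O(\|w\|^2).$$
This proves the formula. Applying it at both points shows that $\nabla g^*$ is $L(1+2L/\kappa)$-Lipschitz. The last two inequalities follow from Assumption 1 and from the descent lemma for $q\ge0$.

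(c) Each inner step reduces $q$ by at least $\frac\alpha2\|\nabla_\theta g\|^2\ge\frac{\alpha\kappa}2q$. By (b), $\|h-\nabla q\|\le L\operatorname{dist}(\theta^{(T)},S(v))$. Now apply (a). ∎

## B Proof of the Result in Section 4.3

Throughout this appendix $\nu>0$ and $\epsilon$ is sufficiently small.

### B.1 Technical lemmas

**Lemma 2.** *The function $q$ is twice differentiable, and $\nabla^2q$ is $\nu$-Hölder with a constant $H_q\le C$. Where $q=0$, the spectrum of $\nabla^2q$ lies in $\{0\}\cup[\kappa/2,L_q]$.*

**Lemma 3.** *Let $A$ be symmetric. Suppose a routine returns $Au$ with error at most $\omega$ for any unit vector $u$. Using at most $n$ calls, one can answer $n$ adaptively chosen product requests so that all answers are exact for a single symmetric matrix $\tilde A$ with $\|\tilde A-A\|\le3n\omega$.*

Set
$$c_0=\frac1{8(1+L+L_q+H_q)},\qquad r=c_0\epsilon^{\frac2{1+\nu}},\qquad\gamma=\frac\epsilon r,\qquad\ell=\Big[\frac3{c_0}+H_q\Big(\frac{2(M+2)}\kappa\Big)^\nu\Big]\epsilon^{\nu-1}.$$
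Then $r\le c_0\epsilon$, $\ 3\le3\gamma\le\ell\le\kappa/(4\epsilon)$, and $\ell/\gamma=O(\epsilon^{-\nu(1-\nu)/(1+\nu)})$.

**Lemma 4.** *There is a polynomial $R$ of degree $O(\sqrt{\ell/\gamma}\,\log^2(1/\epsilon))$ with $R(-3\gamma)=1$ and $|R|\le\epsilon^2$ on $[-2\gamma,\ell]\cup[\kappa/(4\epsilon),2L_q/\epsilon]$.*

Algorithm 1 uses this $R$. Put $t=\epsilon^{3/\nu}$, and let $T=O(\log(1/\epsilon))$ be the least integer for which $\tau\le\epsilon^3t$. In each iteration, $\tilde A$ is obtained from Lemma 3 with $A=\nabla^2q(x)/\epsilon$ and the routine
$$u\mapsto\frac{h(x+tu)-h(x)}{\epsilon t}.\tag{8}$$

### B.2 Proof of Theorem 2

Let $F=f+q/\epsilon$. By Lemma 1, the initial inner steps have geometrically summable lengths, with total $O(1)$, and they end with $q\le\epsilon$. So $F(x)-\inf f\le C$ when the loop begins.

We show by induction that each iteration that does not return decreases $F$ by at least $\epsilon r/4$. By the induction hypothesis, the current point has $q(x)\le C\epsilon$. Hence $\|\nabla_\theta g\|\le C$ within distance one of $x$. Lemma 1(c) then gives $\|b-\nabla F(x)\|\le C\tau/\epsilon\le\epsilon/16$.

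If $\|b\|>1$, step 1 changes $F$ by at most
$$-\tfrac{15}{16}r+\tfrac12(L+L_q/\epsilon)r^2\le-r/2 .$$
From now on suppose $\|b\|\le1$.

**Accuracy of the model.** The routine (8) has error at most $H_qt^\nu/\epsilon+C\tau/(\epsilon t)\le C\epsilon^2$. With Horner's rule, an iteration uses at most $\deg R+1\le1/\epsilon$ products. Thus $\|\tilde A-A\|\le C\epsilon\le1/16$. For $\|d\|\le r$, Lemma 2 gives
$$\|\nabla F(x+d)-b-\tilde Ad\|\le Lr+\frac{H_qr^{1+\nu}}\epsilon+\frac\epsilon{16}+\frac r{16}\le\frac\epsilon4 .\tag{9}$$
Integrating along the segment from $x$ to $x+d$,
$$F(x+d)-F(x)\le\mathcal M(d)+\epsilon r/4 .\tag{10}$$

**The spectrum.** From $\|b\|\le1$ we get $\|\nabla q(x)\|\le(M+2)\epsilon$. By Lemma 1(a), $q$ has a zero $\bar x$ within distance $2(M+2)\epsilon/\kappa$ of $x$. The definition of $\ell$ gives $\|\tilde A-\nabla^2q(\bar x)/\epsilon\|\le\ell$. By Lemma 2 and Weyl's inequality,
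$$\operatorname{spec}\tilde A\subset[-\ell,\ell]\cup[\kappa/(4\epsilon),2L_q/\epsilon].\tag{11}$$

**Descent.** Call $w\ne0$ a negative direction if $\langle w,\tilde Aw\rangle\le-\gamma\|w\|^2$. For such $w$, one of $\pm rw/\|w\|$ has $\mathcal M\le-\gamma r^2/2=-\epsilon r/2$. If step 3 does not return, there are two cases.

*Case $\|u\|>\epsilon$.* Note that $u=R(\tilde A)b$. By Lemma 4 and (11), the component of $u$ on eigenvalues at least $-2\gamma$ has norm at most $\epsilon^2\le\epsilon\|u\|$. Therefore
$$\langle u,\tilde Au\rangle\le\big(-2\gamma(1-\epsilon^2)+2L_q\epsilon\big)\|u\|^2\le-\gamma\|u\|^2,$$
and $u$ is a negative direction.

*Case $\|u\|\le\epsilon$ and $\|s\|>r$.* Suppose $s$ is not a negative direction, and put $a=r/\|s\|<1$. Substituting $b=u-(\tilde A+3\gamma I)s$,
$$\mathcal M(as)=a\langle u,s\rangle-\big(a-\tfrac{a^2}2\big)\langle s,\tilde As\rangle-3a\gamma\|s\|^2\le\epsilon r-2\gamma r\|s\|\le-\epsilon r .$$

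In both cases step 4 finds $\mathcal M(d)\le-\epsilon r/2$. By (10), the induction is complete.

**Output and cost.** If step 3 returns, then $\|b+\tilde As\|\le\epsilon+3\gamma r=4\epsilon$. By (9), $\|\nabla F(x+s)\|\le5\epsilon$. At that point $\kappa q\le\|\nabla q\|^2\le(M+5)^2\epsilon^2$. Taking $\lambda=1/\epsilon$ gives $\mathcal K(x+s)\le C\epsilon^2$.

There are $O(1/(\epsilon r))=O(\epsilon^{-(3+\nu)/(1+\nu)})$ iterations. Each makes $O(T\deg R)$ queries, and the product is the claimed bound. ∎

### B.3 Proofs of the technical lemmas

**Proof of Lemma 2.** Suppose a $C^2$ function $\phi\ge0$ satisfies $\|\nabla\phi\|^2\ge\kappa\phi$. At a zero of $\phi$, expand both sides along a Hessian eigenvector with eigenvalue $a\ge0$. This gives $a^2\ge\kappa a/2$, so $a=0$ or $a\ge\kappa/2$.

Fix $\theta\in S(v)$. Let $G$ and $B$ be the Jacobians of $\nabla_\theta g$ in $\theta$ and in $v$ at $(v,\theta)$. By the previous paragraph, the pseudo-inverse satisfies $\|G^+\|\le2/\kappa$.

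For $w,z$ as in Lemma 1(a), the equation $\nabla_\theta g(v+w,\theta+z)=0$ gives $Bw+Gz=o(\|w\|)$. Multiplying by $I-GG^+$ shows that $B=GG^+B$. Hence
$$B^\top z=B^\top G^+Gz=-B^\top G^+Bw+o(\|w\|).$$
Expanding $\nabla g^*(v+w)=\nabla_vg(v+w,\theta+z)$ now gives, for every $\theta\in S(v)$,
$$\nabla^2g^*(v)=\nabla^2_{vv}g(v,\theta)-B^\top G^+B .$$
For matrices of arbitrary ranks, Wedin's inequality [20] states that
$$\|G^+-G'^+\|\le3\max\{\|G^+\|,\|G'^+\|\}^2\,\|G-G'\| .$$
Compare the formula for $\nabla^2g^*$ at $(v,\theta)$ and at $(v+w,\theta+z)$, now for arbitrary $w$. Every factor is bounded by $C$ and changes by at most $C\|w\|^\nu$. So $\nabla^2g^*$, and with it $\nabla^2q$, is $\nu$-Hölder. The first paragraph, applied to $q$, gives the claim on the spectrum. ∎

**Proof of Lemma 3.** Maintain an orthonormal basis $u_1,u_2,\dots$ of the span of the requests. Let $\Pi_i$ be the projector onto the orthogonal complement of $u_1,\dots,u_{i-1}$. When $u_i$ is added, call the routine to obtain $y_i$, and define
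$$z_i=\Pi_iy_i+\sum_{j<i}\langle z_j,u_i\rangle u_j .$$
Answer all requests by the linear map $u_i\mapsto z_i$.

To exhibit $\tilde A$, put $e_i=\Pi_i(y_i-Au_i)$ and
$$E_i=e_iu_i^\top+u_ie_i^\top-\langle e_i,u_i\rangle u_iu_i^\top,\qquad\tilde A=A+\sum_iE_i .$$
Then $\|E_i\|\le3\omega$ and $E_iu_i=e_i$. Also $E_ju_i=0$ for $j>i$, and $\Pi_iE_ju_i=0$ for $j<i$. Hence $\Pi_i\tilde Au_i=\Pi_iy_i$. By symmetry and induction on $i$, $\langle\tilde Au_i,u_j\rangle=\langle u_i,z_j\rangle$ for $j<i$. So $\tilde Au_i=z_i$. ∎

**Proof of Lemma 4.** Let $\mathsf C_k$ be the Chebyshev polynomial of degree $k$, and let $\mu(a)=1-2(a+2\gamma)/(\ell+2\gamma)$. Define
$$R(a)=\frac{\mathsf C_k(\mu(a))}{\mathsf C_k(\mu(-3\gamma))}\Big(1-\frac{\epsilon(a+3\gamma)}{4L_q}\Big)^{k'} .$$
On both intervals the last factor lies in $[0,1]$. Since $\mu(-3\gamma)\ge1+\gamma/\ell$, the denominator is at least $\frac12(1+\sqrt{\gamma/\ell})^k$. This exceeds $\epsilon^{-2}$ for some $k=O(\sqrt{\ell/\gamma}\log(1/\epsilon))$.

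On $[-2\gamma,\ell]$ the numerator has modulus at most one. On the other interval its modulus is at most $(C/\epsilon)^k$, while the last factor is at most $(1-\kappa/(16L_q))^{k'}$. Their product is at most one for some $k'=O(k\log(1/\epsilon))$. ∎

## C Proof of the Result in Section 4.4

Notation in this appendix is independent of Appendix B. We write $\|D^k\phi\|$ for the supremum of the operator norm of the $k$th derivative, and $[\,\cdot\,]_\nu$ for the Hölder seminorm. We use the interpolation bound
$$[D^2\phi]_\nu\le2\|D^2\phi\|^{1-\nu}\|D^3\phi\|^\nu .\tag{12}$$

For an integer $p\ge1$, set
$$N=2^p,\qquad\epsilon=N^{-\frac{1+\nu}{3+\nu}},\qquad r=N^{-\frac2{3+\nu}},\qquad R=\epsilon/r,\qquad m=\lfloor R^{\nu/2}\rfloor .$$
Then $\epsilon r=1/N$, $\ r^{1+\nu}=\epsilon^2$, and $1\le m^2\le R^\nu\le R\le1/\epsilon$. The chain will have length
$$d=N(m+1)\ge NR^{\nu/2}=\epsilon^{-\beta(\nu)} .$$
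It suffices to force $\mathcal K\ge c\epsilon^2$ for $d$ queries, because consecutive values of $p$ change $\epsilon$ by a factor of at most two.

### C.1 Construction and lemmas

**The binary-search chain.** Fix nondecreasing $C^\infty$ functions $\Psi,\Phi,\Phi_0:\mathbb R\to[0,1]$, with compactly supported derivatives, such that:

- $\Psi=0$ on $(-\infty,1]$ and $\Psi=1$ on $[2,\infty)$;
- $\Phi=0$ on $(-\infty,1/2]$ and $\Phi'\ge c$ on $[1,2]$;
- $\Phi_0'\ge c$ on $[-2,3]$.

Let $\rho_j=2^{3j/4}$. Put $B_0=0$, $B_1=1$ and $B_{j+1}=2B_j+2\rho_j$ for $j\ge1$. Since $\sum_j\rho_j2^{-j}<\infty$, we have $B_j\le C2^j$.

Consider the binary tree of dyadic subintervals of $(0,N]$ of length at least one. An interval $I$ of length $2^j$ has *level* $j$. If $j\ge1$, it has a left half $I^-$, a right half $I^+$, a midpoint $\operatorname{mid}I$ and a right endpoint $\operatorname{end}I$. For $a,y\in\mathbb R^N$ and such $I$, define
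$$\pi_I=\Psi(y_{\operatorname{mid}I}/\rho_j),\qquad A_I=\rho_j\big[\Phi(y_{\operatorname{mid}I}/\rho_j)+\Phi(y_{\operatorname{end}I}/\rho_j)\big].$$
For a leaf $I=(i-1,i]$, put $\pi_I=0$ and $A_I=\Phi_0(a_i)$. Define weights by
$$w_{(0,N]}=1,\qquad w_{I^-}=(1-\pi_I)w_I,\qquad w_{I^+}=\pi_Iw_I .$$
Thus $w_I$ is the probability that a search visits $I$ when it turns right at each interval $J$ with probability $\pi_J$. Finally, let
$$P_j(a,y)=\sum_{I\text{ of level }j}w_I\,(A_I+B_j\pi_I),\qquad P=\sum_{j=0}^pP_j .$$

**Lemma 5.**

*(a) $\|D^kP_j\|\le C2^j\rho_j^{-k}$ for $0\le k\le3$.*

*(b) All partial derivatives of $P$ are nonnegative.*

*(c) Suppose $y_N=0$, and $y_i\ge-1$ and $|a_i-y_i|\le1$ for all $i$. Then some partial derivative of $P$ is at least $c$.*

*(d) If $y_i=0$, then for every $j$ we have $\partial_{y_i}P_j=0$ and, when $i<N$, $\partial_{a_{i+1}}P_j=0$.*

**Quadratic blocks and confinement.** Let $z\in\mathbb R^d$ consist of the blocks $(a_i,z_{i,1},\dots,z_{i,m-1},y_i)$ for $i=1,\dots,N$, in this order. With the shorthand $z_{i,0}=a_i/\sqrt m$ and $z_{i,m}=y_i/\sqrt m$, define
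$$(Ez)_{i,l}=m(z_{i,l}-z_{i,l-1}),\qquad1\le l\le m .$$
Then $\|E\|\le2m$, and $E^\top E$ is tridiagonal. Put
$$\zeta(u)=\frac u{1+u},\qquad U(y)=\sum_i\big(y_i\Psi(-2y_i)\big)^2,\qquad y_-=\min(y,0),$$
where the minimum is entrywise, and define
$$Q=m^2R^2\,\zeta\Big(\frac{\|Ez\|^2}{m^2R^2}\Big),\qquad Z=R^2\,\zeta\Big(\frac U{R^2}\Big),$$
$$Q^\circ=N\sqrt{1+r^2\|Ez\|^2/m^2},\qquad Z^\circ=N\sqrt{1+r^2\|y_-\|^2},$$
$$W=-P+Q+Z+Q^\circ+Z^\circ .$$
The term $Q$ ties $y_i$ to $a_i$, and $Z$ pushes negative $y_i$ upward. The terms $Q^\circ$ and $Z^\circ$ take over where these two saturate.

**Lemma 6.** *If $y_N=0$, then $\|\nabla W(z)\|\ge c$.*

**Rescaling.** Put $v=rz$ and define the following functions of $v$:
$$\varphi_0=\frac{-P_0+Q+Z}N,\qquad\varphi_j=-\frac{P_j}N\quad(1\le j\le p),\qquad f_0=\frac{Q^\circ+Z^\circ}N .$$
Since $1/(Nr)=\epsilon$,
$$\nabla\Big(f_0+\sum_j\varphi_j\Big)(v)=\epsilon\,\nabla W(v/r).\tag{13}$$
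The function $f_0$ is minimized at $0$. Its gradient is bounded by $C$ and is $C$-Lipschitz. Indeed, $\|E/m\|\le2$, the map $w\mapsto w_-$ is $1$-Lipschitz, and $w\mapsto w/\sqrt{1+\|w\|^2}$ is bounded and $1$-Lipschitz. Let
$$t_j=(2^j/N)^{\frac{1+\nu}{3+\nu}}\in[\epsilon,1],\qquad b_j=\big(2^{-j/12}+2^{-(p-j)(1-\nu)/2}\big)^{1/2}.$$

**Lemma 7.** *For $0\le j\le p$,*
$$\|\varphi_j\|\le Cb_j^2t_j^{1+\nu},\qquad\|D^k\varphi_j\|\le C2^{-j/12}t_j^{1+\nu-k}\ \ (k=1,2),\qquad[D^2\varphi_j]_\nu\le C2^{-j/12}/t_j .$$

### C.2 Proof of Theorem 3

**The instance for $\nu<1$.** In this case $\sum_jb_j\le C$, uniformly in $p$. Fix a compactly supported $C^\infty$ function $\chi$ with $\chi(u)=u$ on $[-2,2]$. For $\theta=(\theta_0,\dots,\theta_p)$ and a small constant $\iota>0$, let
$$g(v,\theta)=\frac12\|\theta\|^2-\iota\sum_{j=0}^p\frac{t_j}{b_j}\,\chi\Big(\frac{\theta_j}{t_j}\Big)\varphi_j(v),\qquad f(v,\theta)=\iota f_0(v)+\sum_{j=0}^pb_j\chi(\theta_j).$$

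By Lemma 7, $\varphi_j(v)=b_j^2t_j^{1+\nu}\tilde\varphi_j(v/t_j)$, where $\tilde\varphi_j$ has $C^{2,\nu}$ norm at most $C$. So the $j$th summand in $g$ has the form
$$\iota\,b_j\,t_j^{2+\nu}\,G_j(v/t_j,\theta_j/t_j),$$
where $G_j$ has $C^{2,\nu}$ norm at most $C$. The Hessian of this summand has norm and Hölder seminorm at most $C\iota b_j$. For the whole sum, both are at most $C\iota$.

Take $\iota$ so small that $C\iota\le1/4$. Then $g$ is $\frac54$-smooth and $\frac34$-strongly convex in $\theta$. Define
$$\theta_j^*(v)=\iota\varphi_j(v)/b_j .$$
For small $\iota$, Lemma 7 gives $|\theta_j^*|\le t_j$, and the Jacobian $J$ of $\theta^*$ satisfies $\|J\|\le1$. Since $\chi'=1$ on $[-2,2]$, we have $\nabla_\theta g(v,\theta^*(v))=0$. Thus $\theta^*(v)$ is the inner minimizer.

**The residual is large when $y_N=0$.** If $q\ge\frac38\epsilon^2$, there is nothing to prove. Otherwise strong convexity gives $\|\theta-\theta^*(v)\|<\epsilon$, so $|\theta_j|<2t_j\le2$ for all $j$. In a neighborhood of such a point,
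$$q=\tfrac12\|\theta-\theta^*(v)\|^2,\qquad f=\iota f_0(v)+\sum_jb_j\theta_j .$$
For any $\lambda$, write $(\Delta_v,\Delta_\theta)=\nabla f+\lambda\nabla q$. Since $\nabla_vq+J^\top\nabla_\theta q=0$, equation (13) gives
$$\Delta_v+J^\top\Delta_\theta=\iota\nabla f_0+\iota\sum_j\nabla\varphi_j=\iota\epsilon\nabla W(v/r).$$
By Lemma 6 and $\|J\|\le1$, we conclude that $\mathcal K\ge c\epsilon^2$.

**Matching the prescribed constants.** The gradient of $f$ is bounded by $C$ and is $C$-Lipschitz. Also $f(0)-\inf f\le C$, and $q(0)=\frac12\|\theta^*(0)\|^2\le C\iota^2$.

Multiply $g$ by $4L/5$. It becomes $L$-smooth and satisfies the PL inequality with constant $6L/5\ge\kappa$. Choose $\iota$ small enough that its Hölder constant is at most $H$ and $q(0)\le M$. Then multiply $f$ by a small constant so that it meets Assumptions 2 and 3. These scalings change $\mathcal K$ by at most a constant factor, since they can be absorbed in $\lambda$.

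**The instance for $\nu=1$.** Take $g=\theta^2/2$ with $\theta\in\mathbb R$, and $f=f_0+\sum_j\varphi_j$. Here $t_j^2=2^j/N$, so Lemma 7 gives $\sum_j\|D^k\varphi_j\|\le C$ for $k=0,1,2$. If $y_N=0$, then $\mathcal K\ge\|\nabla_vf\|^2\ge c\epsilon^2$ by (13) and Lemma 6. Scale $f$ and $g$ as above.

**The resisting oracle.** Suppose $v$ is supported on its first $l$ coordinates. Then, for every $\theta$, both $\nabla_vf$ and $\nabla_vg$ are supported on the first $l+1$ coordinates. For each $P_j$ this is Lemma 5(d). The gradients of $Q$ and $Q^\circ$ are multiples of $E^\top Ez$. The $y_i$-derivatives of $Z$ and $Z^\circ$ vanish when $y_i=0$.

Give the algorithm the functions $f(O^\top\tilde v,\theta)$ and $g(O^\top\tilde v,\theta)$, where $\tilde v\in\mathbb R^{2d}$ and $O$ has orthonormal columns $o_1,\dots,o_d$. This preserves the assumptions and the residual. After receiving the $l$th query, choose $o_l$ orthogonal to $o_1,\dots,o_{l-1}$ and to the queried vectors $\tilde v_1,\dots,\tilde v_l$.

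Then $O^\top\tilde v_l$ is supported on the first $l-1$ coordinates. The $l$th answer depends only on $o_1,\dots,o_l$, so it is consistent with all later choices. Each of the first $d$ queries therefore has $y_N=0$, and hence $\mathcal K\ge c\epsilon^2$. ∎

### C.3 Proofs of the lemmas

**Proof of Lemma 5.** (a) Fix $j$. Put $X_I=A_I+B_j\pi_I$ at level $j$, and $X_I=(1-\pi_I)X_{I^-}+\pi_IX_{I^+}$ at higher levels. Then $P_j=X_{(0,N]}$. Let
$$n_i=\max_{I\text{ of level }i}\ \max_{0\le k\le3}\ \rho_j^k\|D^kX_I\| .$$
From the definitions, $n_j\le C2^j$.

Apply Leibniz's rule at a level $i>j$. The terms in which $\pi_I$ is not differentiated form a convex combination. Each other term contains a factor $D^l\pi_I$ with $l\ge1$, and $\|D^l\pi_I\|\le C\rho_i^{-l}$. Hence $n_i\le(1+C\rho_j/\rho_i)n_{i-1}$. Since $\sum_{i>j}\rho_j/\rho_i\le C$, we obtain $n_p\le C2^j$.

(b) Put $V_I=A_I$ at leaves. At level $j\ge1$, put
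$$V_I=A_I+B_j\pi_I+(1-\pi_I)V_{I^-}+\pi_IV_{I^+}.$$
Then $P=V_{(0,N]}$, and by induction $0\le V_I\le B_{j+1}$ at level $j$. For any partial derivative $\partial$,
$$\partial V_I=\partial A_I+(B_j+V_{I^+}-V_{I^-})\,\partial\pi_I+(1-\pi_I)\,\partial V_{I^-}+\pi_I\,\partial V_{I^+}.$$
The second term is nonnegative, because $V_{I^-}\le B_j$. Induction gives
$$\partial P\ge\sum_Iw_I\,\partial A_I ,\tag{14}$$
and every summand on the right is nonnegative.

(c) Walk down from the root through intervals of weight one. At an interval $I$ of level $j\ge1$, if $y_{\operatorname{mid}I}\in[\rho_j,2\rho_j]$, then (14) finishes the proof. Otherwise $\pi_I\in\{0,1\}$, and we move to the half that has weight one.

Suppose the walk reaches a leaf $(i-1,i]$. If $y_i\le2$, then $a_i\in[-2,3]$, and (14) gives $\partial_{a_i}P\ge c$.

If $y_i>2$, then $i\ne N$, so the walk turned left at least once. Let its last left turn be at level $k$. That interval has midpoint $i$, so $y_i<\rho_k$. The intervals visited afterwards, at levels $k-1,\dots,0$, all have right endpoint $i$. Since $\rho_1<2$ and $\rho_{j+1}<2\rho_j$, we have $y_i\in[\rho_j,2\rho_j]$ for some $1\le j<k$. The visited interval of level $j$ gives $\partial_{y_i}P\ge c$ in (14).

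(d) The variable $y_i$ enters only through $\Psi$ and $\Phi$, which are constant near zero. The variable $a_{i+1}$ enters only with the weight $w_{(i,i+1]}$. This weight contains the factor $\pi_I$ for the interval $I$ with midpoint $i$, and that factor vanishes when $y_i=0$. ∎

**Proof of Lemma 6.** Put $e=Ez$ and $s=\|e\|/(mR)$. Then $\nabla W=-\Gamma+\mu E^\top e$, where
$$\Gamma=\nabla(P-Z-Z^\circ),\qquad\mu=\frac2{(1+s^2)^2}+\frac1{Rm^2\sqrt{1+r^2\|e\|^2/m^2}} .$$
Each of $\nabla P$, $-\nabla Z$ and $-\nabla Z^\circ$ is entrywise nonnegative and is supported on the coordinates $a_i,y_i$.

The vector $(1,m^{-1/2},\dots,m^{-1/2},1)$, placed in block $i$, lies in $\ker E$ and has norm at most $\sqrt3$. Its inner product with $\nabla W$ is $-(\Gamma_{a_i}+\Gamma_{y_i})$. Summing squares over the blocks gives
$$\|\Gamma\|\le\sqrt3\,\|\nabla W\|,\qquad\text{and hence}\qquad\mu\|E^\top e\|\le(1+\sqrt3)\|\nabla W\| .\tag{15}$$
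It remains to bound one of the two left-hand sides from below.

*Case $\|e\|\ge1$.* Block $i$ of $E^\top e$ contains the entries $-\sqrt m\,e_{i,1}$ and $m(e_{i,l}-e_{i,l+1})$ for $1\le l<m$. By telescoping and Cauchy–Schwarz, each $|e_{i,l}|$ is at most $\sqrt{2/m}$ times the norm of that block. Thus $\|e\|\le\sqrt2\,\|E^\top e\|$. Moreover $\mu\|e\|\ge1/2$:

- If $s\le1$, the first term of $\mu$ is at least $1/2$.
- If $1\le s\le m$, the first term contributes at least $mR/(2s^3)\ge R/(2m^2)\ge1/2$.
- If $s\ge m$, then $\|e\|\ge m^2R$. The contribution of the second term increases with $\|e\|$, so it is at least $(1+m^2\epsilon^2)^{-1/2}\ge1/2$.

*Case $y_i<-1$ for some $i$.* If $\|y_-\|\le R$, then $U\le R^2$, and $|\partial_{y_i}Z|=2|y_i|\,\zeta'(U/R^2)\ge1/2$. If $\|y_-\|>R$, then
$$\|\nabla Z^\circ\|=\frac{\|y_-\|}{R\sqrt{1+r^2\|y_-\|^2}}\ge(1+\epsilon^2)^{-1/2}\ge\tfrac12 .$$
Either way, $\|\Gamma\|\ge1/2$.

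*Remaining case.* Now $y_i\ge-1$ for all $i$, and $|a_i-y_i|=m^{-1/2}\big|\sum_le_{i,l}\big|\le\|e\|<1$. Lemma 5(c) gives $\|\Gamma\|\ge c$.

In every case (15) yields $\|\nabla W\|\ge c$. ∎

**Proof of Lemma 7.** Put $s_j=(2^j/N)^{2/(3+\nu)}$. Then
$$t_js_j=2^j/N,\qquad s_j^{1+\nu}=t_j^2,\qquad s_j/t_j=2^{-(p-j)\frac{1-\nu}{3+\nu}}\le1,\qquad r\rho_j\ge2^{j/12}s_j .$$
The last inequality holds because $\frac34-\frac2{3+\nu}\ge\frac1{12}$. By Lemma 5(a), for $k\le3$ the $k$th derivative of $v\mapsto P_j(v/r)/N$ is bounded by
$$C\,2^{-kj/12}\,t_js_j^{1-k}=C\,2^{-kj/12}\,t_j^{1+\nu-k}(s_j/t_j)^{2+\nu-k}.$$
For $k=0$, use $(s_j/t_j)^{2+\nu}\le2^{-(p-j)(1-\nu)/2}\le b_j^2$. For $k=1,2$, use $s_j\le t_j$. By (12), the Hölder seminorm of the Hessian is at most $C2^{-j/12}t_js_j^{-1-\nu}=C2^{-j/12}/t_j$.

It remains to bound the contribution of $Q+Z$ to $\varphi_0$. The derivatives of $w\mapsto\zeta(\|w\|^2)$ up to order three are bounded independently of the dimension. Hence
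$$\|D^kQ\|\le Cm^2R^{2-k}\le CR^{2+\nu-k}\qquad(k\le3).$$
Next, $\|\nabla U\|\le C\sqrt U$ pointwise, and $D^2U$ and $D^3U$ are diagonal with bounded entries. The chain rule gives $\|D^kZ\|\le CR^{2-k}$ for $k\le2$, and $\|D^3Z\|\le C$. Applying (12) to $Q$ and $Z$ separately,
$$\|D^k(Q+Z)\|\le CR^{2+\nu-k}\quad(k\le2),\qquad[D^2(Q+Z)]_\nu\le C .$$
After rescaling, these bounds become $C\epsilon r^{1-k}R^{2+\nu-k}=C\epsilon^{1+\nu-k}$ and $C\epsilon r^{-1-\nu}=C/\epsilon$. Since $t_0=\epsilon$ and $b_0\ge1$, they are the required bounds for $j=0$. ∎
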